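\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\lnk}{\ln_\kappa}
\newcommand{\expk}{\exp_\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\St}{\widetilde S_{\kappa,n}}
\newcommand{\Sh}{\widehat S_{\kappa,n}}

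\title{Minimax Nearest-Neighbour Estimation of Kaniadakis Entropy\\ for Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax mean squared error for estimating the Kaniadakis $\kappa$-entropy over classes of smooth heavy-tailed densities on $\R^m$, and we attain it with a nearest-neighbour (NN) estimator. The tails are described by $\Prob\{f(X)\le t\}$, which is a sum of unknown powers of $t$ with exponents at least $\eta$, up to an error $O(t^\zeta)$. The minimax risk has order $n^{-1}$ if $\kappa<\eta/2$, order $n^{-1}\log n$ if $\kappa=\eta/2$, and order $n^{-2(\zeta-\kappa)/(2\zeta-\eta)}$ if $\eta/2<\kappa<\eta$. The constants stay bounded as $\kappa\to0$. In all three regimes we prove a central limit theorem centred at the true entropy, and in the first the estimator is efficient. For the $\kappa$-Gaussian distribution in any dimension, this gives efficiency for $\kappa<2/(m+4)$ and a risk $O(n^{-1+\delta})$, with $\delta>0$ arbitrarily small, for all $\kappa<2/(m+2)$. These results improve the bound $O(\kappa^{-2}(n^{-2\gamma/m}+n^{-1}))$ stated by \c{C}ad\i rc\i{} and Zografos for the usual NN estimator, which we show to be false when $\kappa$ is near $2/(m+2)$. As an application, we obtain the null distribution of a goodness-of-fit statistic with known or estimated scale.
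\end{abstract}

\section{Introduction}

Nearest-neighbour (NN) estimation of entropy began with \citet{kl1987} and was extended to the power integrals $\int f^\alpha$ by \citet{lps2008}. Moment conditions for consistency were given by \citet{py2011}. For power integrals, central limit theorems centred at the mean of the estimator appear in \citet{py2013} and \citet{cs2026}. A test or a confidence interval needs a limit theorem centred at the entropy itself, and therefore control of the bias.

For Shannon entropy in any dimension, \citet{df2017} obtained such a theorem by Richardson extrapolation, and \citet{bsy2019} obtained an efficient estimator by weighting. Both assume a moment of order greater than the dimension $m$. The closest result to ours is that of \citet{bs2023}, whose weighted NN estimator is efficient for a large family of functionals that includes $\int f^{1-\kappa}$. For this functional their hypotheses force $\int f^{1/2-\kappa}<\infty$, although the efficient variance is finite as soon as $\int f^{1-2\kappa}<\infty$. These theorems do not cover heavier tails.

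Heavy tails are the main case of interest for the $\kappa$-entropy of \citet{kaniadakis2002}, because the associated $\kappa$-Gaussian density decays like $\|x\|^{-2/\kappa}$. \citet{cz2026} introduced an NN estimator $\Sh$ of this entropy. Their Theorem~5.4 states the risk bound
\begin{equation}\label{eq:cz}
O\big(\kappa^{-2}(n^{-2\gamma/m}+n^{-1})\big),\qquad \gamma\in(0,1],
\end{equation}
and their Theorem~6.1 states asymptotic normality at rate $\sqrt n$. They leave open whether the factor $\kappa^{-2}$ is needed, and what rate holds when $\kappa$ is near $2/(m+2)$, where their simulations show a large bias. At the $\kappa$-Gaussian, the condition $\int f^{1/2-\kappa}<\infty$ means $\kappa<1/(m+2)$, which is half of the parameter range.

We find the optimal rate on the whole range. Suppose that $\Prob\{f(X)\le t\}$ is a sum of at most $J$ unknown powers of $t$ with exponents at least $\eta$, up to an error $O(t^\zeta)$, and that $f$ satisfies the smoothness conditions of Section~\ref{sec:assumptions}. The case $\zeta=\eta$ is allowed, and it imposes only an upper bound on the tail. The paper contains the following results.
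\begin{enumerate}
\item At the $\kappa$-Gaussian, the exponent in the rate of $\Sh$ tends to zero as $\kappa\uparrow2/(m+2)$. Thus \eqref{eq:cz} fails there, and the estimator has to be modified (Section~\ref{sec:nn}).
\item We construct an estimator from the same NN distances whose risk is at most a constant times
\begin{equation}\label{eq:rate}
\mathcal R_n(\kappa)=\frac1n\Big(1+\int_{n^{-1/(2\zeta-\eta)}}^1t^{\eta-2\kappa-1}\,dt\Big),
\end{equation}
and we prove a matching lower bound for all estimators. Neither $\kappa^{-2}$ nor $n^{-2\gamma/m}$ appears (Theorem~\ref{thm:minimax}).
\item We prove asymptotic normality around the true entropy, with efficiency when $\kappa<\eta/2$. The limit remains Gaussian when the efficient variance is infinite (Theorem~\ref{thm:clt}).
\item We derive the null limit of the resulting goodness-of-fit statistic for every $m$ and every $\kappa<2/(m+2)$, for simple and composite hypotheses (Section~\ref{sec:test}).
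\end{enumerate}

The construction borrows several ideas. Truncated NN distances were used by \citet{tv1996}. Averaging over subsamples, and combining subsample sizes, are known from NN regression \citep{bcg2010,demirkaya2024}, and our Richardson weights are of the kind used by \citet{df2017}. Tail extrapolation is a standard way to estimate a heavy-tailed mean \citep{peng2001,brahimi2013}. Here the variable to be averaged, $-\lnk f(X)$, is not observed. Our extrapolation step is a variant of the regularized acceleration of \citet{scieur2016}, with the filter squared as in the work of \citet{jn2009} on signals of unknown structure. Sharing derivatives between factors to double the order of the bias is familiar from quadratic functionals \citep{gn2008}. The lower bound uses a tail perturbation in the spirit of \citet{hw1984}.

\section{Preliminaries: Entropy, Score and Influence Function}
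\label{sec:prelim}

For $\kappa\in(0,1)$ let $\lnk t=(t^\kappa-t^{-\kappa})/(2\kappa)$, with inverse $\expk u=(\sqrt{1+\kappa^2u^2}+\kappa u)^{1/\kappa}$. Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\R^m$, and put $I^{(\alpha)}=\int f^\alpha$. The $\kappa$-entropy is
\[
S_\kappa[f]=-\E\lnk f(X)=\frac{I^{(1-\kappa)}-I^{(1+\kappa)}}{2\kappa}.
\]
It depends on $f$ only through the distribution function
\[
G(t)=\Prob\{f(X)\le t\}.
\]
The derivative of $-t\lnk t$ is
\begin{equation}\label{eq:g}
g(t)=\frac{(1-\kappa)t^{-\kappa}-(1+\kappa)t^{\kappa}}{2\kappa}.
\end{equation}

Fix an integer $k\ge1$. Let $\Gamma_k$ be a Gamma$(k,1)$ variable independent of $X$, with distribution function $Q$. We use the increasing score
\begin{equation}\label{eq:phi}
\phi(u)=\frac{\Gamma(k)}{2\kappa}\Big(\frac{u^\kappa}{\Gamma(k+\kappa)}-\frac{u^{-\kappa}}{\Gamma(k-\kappa)}\Big),\qquad
\phi'(u)=\frac{\Gamma(k)}{2u}\Big(\frac{u^\kappa}{\Gamma(k+\kappa)}+\frac{u^{-\kappa}}{\Gamma(k-\kappa)}\Big).
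\end{equation}
There is no factor $1/\kappa$ in $\phi'$, and $\phi(1)$ is bounded in $\kappa$ by the mean value theorem. The moments of $\Gamma_k$ give, for $t>0$,
\begin{equation}\label{eq:gamma}
\E\phi(\Gamma_k/t)=-\lnk t,\qquad \E\big[\phi(\Gamma_k/t)-(\Gamma_k/t)\phi'(\Gamma_k/t)\big]=g(t).
\end{equation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $B(x,r)$ for a closed ball and $V_m$ for the volume of $B(0,1)$. For a function $\gamma$ on $(0,\infty)$, put
\[
Z_n(\gamma)=\frac1n\sum_{i=1}^n\gamma(f(X_i))-\E\gamma(f(X)).
\]

\section{Tail Behaviour of the Multivariate $\kappa$-Gaussian Distribution}
\label{sec:distribution}

For $0<\kappa<2/(m+2)$, the $\kappa$-Gaussian density of \citet{cz2026} is
\[
f_\kappa(x)=A\expk\big(-\beta(x-\mu)^T\Sigma^{-1}(x-\mu)\big),
\]
where $A$ normalizes the density and $\beta=\beta(\kappa,m)$ makes $\Sigma$ its covariance matrix. The next two properties motivate our nonparametric assumptions.

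\begin{proposition}[Derivatives and level sets]\label{prop:tail}
Let $f=f_\kappa$ and $\eta=1-m\kappa/2$. Then $|D^\alpha f|\le C_\alpha f^{1+|\alpha|(1-\eta)/m}$ for every multi-index $\alpha$. Moreover $G(t)=\sum_{j\ge1}A_jt^{\eta+2\kappa(j-1)}$ for $0<t<A$, with $A_1>0$.
\end{proposition}

\begin{proof}
For $u\ge0$, the function $\expk(-u)=(\sqrt{1+\kappa^2u^2}+\kappa u)^{-1/\kappa}$ is comparable to $(1+u)^{-1/\kappa}$, and its $j$th derivative is $O((1+u)^{-1/\kappa-j})$. By the chain rule, $|D^\alpha f(x)|\le C_\alpha(1+\|x\|)^{-2/\kappa-|\alpha|}$. This proves the first claim, since $(1-\eta)/m=\kappa/2$.

The set $\{f>t\}$ is the ellipsoid $\beta(x-\mu)^T\Sigma^{-1}(x-\mu)<\lnk(A/t)$. Its volume is
\[
W(t)=c\,t^{-m\kappa/2}\big(1-(t/A)^{2\kappa}\big)^{m/2},\qquad c>0.
\]
Insert the binomial series into $G(t)=-\int_0^tuW'(u)\,du$ to obtain the second claim.
\end{proof}

\begin{remark}\label{rem:thresholds}
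With this $\eta$, the inequality $\kappa<\eta$ is equivalent to $\kappa<2/(m+2)$, and it is the condition for $S_\kappa[f_\kappa]<\infty$. The inequality $\kappa<\eta/2$ is equivalent to $\kappa<2/(m+4)$, and it is the condition for $\Var g(f_\kappa(X))<\infty$.
\end{remark}

\section{Nearest-Neighbour Distances: The Uncorrected Estimator}
\label{sec:nn}

\begin{definition}[NN distances]
Let $\rho_{1,i}\le\dots\le\rho_{n-1,i}$ be the ordered distances from $X_i$ to the other observations. The estimator of \citet{cz2026} is
\[
\Sh=\frac1n\sum_{i=1}^n\phi\big((n-1)V_m\rho_{k,i}^m\big).
\]
\end{definition}

A single extreme observation limits the accuracy of this estimator, whatever centring is used.

\begin{proposition}[Effect of the largest observation]\label{prop:failure}
Let $f=f_\kappa$ and $\eta=1-m\kappa/2$. There is $c>0$ such that, for all large $n$,
\[
\inf_{a\in\R}\Prob\big\{|\Sh-a|\ge c\,n^{-(1-\kappa/\eta)}\big\}\ge c .
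\]
\end{proposition}

\begin{proof}
We have $\Prob\{\|X\|>R\}\sim c_1R^{-\nu}$ with $\nu=2/\kappa-m$. Take $R=n^{1/\nu}$. With probability bounded away from zero, one observation has norm greater than $3R$ and all the others lie in $B(0,R)$. Condition on this event, on the index of the outlier and on the other observations. The outlier is the farthest neighbour of every other point, so only its own summand depends on its position.

Its norm lies in $(3R,4R]$ with conditional probability at least $c$, and it exceeds $8R$ with conditional probability at least $c$. Its $k$th NN distance is at most $5R$ in the first case and at least $7R$ in the second. The two sets of values of $\Sh$ are therefore separated by at least $cn^{-1}(nR^m)^\kappa=cn^{-1+\kappa/\eta}$. Any $a$ is at least half this distance from one of them.
\end{proof}

\begin{remark}
Since $1-\kappa/\eta\to0$ as $\kappa\uparrow2/(m+2)$, the bound \eqref{eq:cz} fails near the threshold in every dimension. For $m=1$ and $2/5<\kappa<2/3$, the density $f_\kappa$ has a moment of order greater than $2$ and satisfies all five assumptions of \citet{cz2026}, with $\gamma=1$. In this range $1-\kappa/\eta<1/2$, so the central limit theorem stated there also fails.
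\end{remark}

\section{Minimax Nearest-Neighbour Estimation of $\kappa$-Entropy}
\label{sec:estimator}

Fix integers $s,J\ge1$ and $k>2s$, and numbers $0<\bar\kappa<\eta<1$. From now on $0<\kappa\le\bar\kappa$. Put $d=2J$ and $\theta_*=2^{-(\eta-\bar\kappa)}$. The estimator has three tuning parameters: a subsample size $N$, a density level $\eps$ and a penalty $\tau$. We cap the NN volumes at several levels and then extrapolate to an infinite cap.

For a cap $M>0$, define
\begin{equation}\label{eq:Y}
Y_N(M)=\frac1n\sum_{i=1}^n\sum_{j=k}^{n-1}\frac{\binom{j-1}{k-1}\binom{n-1-j}{N-k}}{\binom{n-1}{N}}\,\phi\big(\min\{NV_m\rho_{j,i}^m,M\}\big).
\end{equation}
The weight is the probability that the $j$th neighbour of $X_i$ is its $k$th neighbour among $N$ other observations chosen at random. Hence $Y_N(M)$ is the average of the capped version of $\widehat S_{\kappa,N+1}$ over all subsamples of size $N+1$. In particular $Y_{n-1}(\infty)=\Sh$.

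Let $w_0,\dots,w_{s-1}$ solve the Vandermonde system $\sum_jw_j=1$ and $\sum_jw_j2^{-2ij/m}=0$ for $1\le i<s$. Put
\[
M_i=2^i/\eps,\qquad \hat y_i=\sum_{j=0}^{s-1}w_jY_{2^jN}(M_i),\qquad i=0,\dots,2d .
\]
We identify a polynomial $p(\theta)=\sum_ip_i\theta^i$ with its coefficient vector. For $y=(y_0,\dots,y_{2d})$ and $\deg p\le2d$, write $p[y]=\sum_ip_iy_i$. For $\deg p\le d$, let $R_y(p)\in\R^d$ have coordinates $(\theta^l(\theta-1)p)[y]$, $l=0,\dots,d-1$.

\begin{definition}[Extrapolated estimator]
Let $\hat p$ be the unique minimizer of $\|R_{\hat y}(p)\|^2+\tau^2\|p\|^2$ over the convex set
\[
\mathcal P=\big\{p:\ \deg p\le d,\ p(1)=1,\ \|p\|\le(2/(1-\theta_*))^d\big\}.
\]
The estimator is $\St=\hat p^{\,2}[\hat y]$.
\end{definition}

\subsection{Assumptions}
\label{sec:assumptions}

Fix $\zeta\ge\eta$, $\lambda\in[\eta,1+m/s]$ and $L\ge1$. Let $\mathcal F$ be the class of densities satisfying Assumptions~\ref{ass:A1} and~\ref{ass:A2}.

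\begin{assumption}\label{ass:A1}
$f\in C^s(\R^m)$, $f\le L$, and $|D^\alpha f|\le Lf^{1+|\alpha|(1-\lambda)/m}$ for $1\le|\alpha|\le s$, where $0^0=1$.
\end{assumption}

\begin{assumption}\label{ass:A2}
There are $A_j\in[-L,L]$ and $\eta_j\in[\eta,\zeta]$ such that $|G(t)-\sum_{j=1}^JA_jt^{\eta_j}|\le Lt^\zeta$ for all $t>0$.
\end{assumption}

The last assumption concerns only the parameters of the class.

\begin{assumption}\label{ass:A3}
$s>m/4$ and $\lambda-\eta\le\big(2-\frac m{2s}\big)(\zeta-\eta)$.
\end{assumption}

The estimator does not use $A_j$, $\eta_j$, $\lambda$ or $L$. The coefficients may vanish, the exponents may be arbitrarily close together, and no symmetry of $f$ is assumed. Assumption~\ref{ass:A1} is related to the conditions of \citet{bsy2019} and \citet{rsh2017}. The value $m/4$ is the classical smoothness threshold for root-$n$ estimation of integral functionals \citep{bm1995}.

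\begin{remark}[Examples]\label{rem:examples}
In each example $L$ is taken large enough.
\begin{enumerate}
\item By Proposition~\ref{prop:tail}, $f_\kappa\in\mathcal F$ for all $s$ and $J$, with $\lambda=\eta=1-m\kappa/2$ and $\zeta=\eta+2\kappa J$. The same proof covers the Student $t_\nu$ density for every $\nu>0$, with $\lambda=\eta=\nu/(\nu+m)$ and $\zeta=\eta+2J/(\nu+m)$. In both cases Assumption~\ref{ass:A3} holds strictly once $s>m/4$.
\item A Gaussian density satisfies Assumption~\ref{ass:A1} for every $\lambda>1$, and Assumption~\ref{ass:A2} with $A_j=0$ for every $\zeta<1$. Any $\eta<1$ is then allowed: take $s>m/2$ and $\lambda,\zeta$ close to $1$.
\item A bounded $C^2$ density on $\R^m$ with bounded Hessian satisfies $\|\nabla f\|^2\le Cf$, by Taylor's formula and $f\ge0$. So it satisfies Assumption~\ref{ass:A1} with $s=2$ and $\lambda=1+m/2$. This is enough for $m\le7$ if Assumption~\ref{ass:A2} holds with a large $\zeta$.
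\end{enumerate}
\end{remark}

In the rest of this section $f\in\mathcal F$, and $c,C$ are positive constants that depend only on $(m,k,s,J,\eta,\zeta,\lambda,L,\bar\kappa)$. In particular they do not depend on $\kappa$. The tuning parameters are assumed to satisfy
\begin{equation}\label{eq:admissible}
2k+2\le N\le 2^{-s}n,\qquad 0<\eps\le1,\qquad N\eps^\lambda\ge1,\qquad\tau>0 .
\end{equation}
Put
\[
\bar f=f+\eps,\qquad \Lambda(a)=1+\int_\eps^1t^{\eta-a-1}\,dt,\qquad\Theta(v)=\min(v^k,v^{-k}).
\]
Assumption~\ref{ass:A2} gives $G(t)\le Ct^\eta$. For $a\ge0$ we have $\bar f^{-a}\le1+a\int_\eps^1t^{-a-1}\ind\{f\le t\}\,dt$, and hence
\begin{equation}\label{eq:negmom}
\E\bar f(X)^{-a}\le C(1+a)\Lambda(a).
\end{equation}
Since $k\ge3$, $\kappa<1$ and $\bar f\le L+1$, the substitution $v=u\bar f(x)$ gives
\begin{equation}\label{eq:intTheta}
\int_0^\infty\phi'(u)\Theta(u\bar f(x))\,du\le\int_0^\infty\phi'(u)\Theta(u\bar f(x))^{1/2}\,du\le C\bar f(x)^{-\kappa}.
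\end{equation}

\subsection{Local estimates and a bias lemma}

The exponents in Assumption~\ref{ass:A1} are nonnegative, so $|D^\alpha f|\le L\bar f^{1+|\alpha|(1-\lambda)/m}$. Put $\ell(x)=c_0\bar f(x)^{(\lambda-1)/m}$. If $c_0$ is small enough, then
\begin{equation}\label{eq:local}
\tfrac12\bar f(x)\le\bar f(y)\le2\bar f(x),\qquad|D^\alpha f(y)|\le C\bar f(x)\ell(x)^{-|\alpha|}\qquad\big(\|y-x\|\le2\ell(x),\ |\alpha|\le s\big).
\end{equation}
Indeed, along a ray from $x$ the gradient is at most $C\bar f(x)^{1+(1-\lambda)/m}$ until $\bar f$ has halved or doubled, and this takes a distance at least $c\bar f(x)^{(\lambda-1)/m}$.

Let $Q_N(z)=\Prob\{\Bin(N,z/N)\ge k\}$ for $z\le N$, and $Q_N(z)=1$ for $z>N$. We shall use
\begin{gather}
Q(z)\le z^k,\qquad1-Q(z)\le Ce^{-z/2},\qquad|Q^{(i)}(z)|\le Cz^{k-i}e^{-z/2}\quad(1\le i\le k),\label{eq:Q}\\
|Q_N(z)-Q(z)|+z|Q_N'(z)-Q'(z)|\le CN^{-1}z^ke^{-z/4}.\label{eq:QN}
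\end{gather}
The first line follows from $Q'(z)=z^{k-1}e^{-z}/(k-1)!$. For the second, note that for $z\le N$
\[
Q_N'(z)=\Prob\{\Bin(N-1,z/N)=k-1\}=\frac{z^{k-1}}{(k-1)!}\Big(1-\frac zN\Big)^{N-k}\prod_{i=1}^{k-1}\Big(1-\frac iN\Big).
\]
Also $|(1-z/N)_+^{N-k}-e^{-z}|\le CN^{-1}(1+z^2)e^{-z/2}$: both terms are at most $e^{-z/2}$, which settles $z>N/2$, and for $z\le N/2$ we expand the logarithm. This bounds $Q_N'-Q'$. To bound $Q_N-Q$, integrate over $[0,z]$ if $z\le1$ and over $[z,\infty)$ otherwise.

For $x\in\R^m$ and $0<u\le4^d/\eps$, write
\[
q=N\bar f(x)^\lambda,\qquad v=u\bar f(x),\qquad r=\Big(\frac u{NV_m}\Big)^{1/m},\qquad z(y)=N\,\Prob\{X\in B(y,r)\}.
\]
Inside an expectation, $q$ and $v$ are evaluated at $x=X$. By \eqref{eq:admissible},
\begin{equation}\label{eq:qv}
1\le q\le CN,\qquad v\le Cq^{1/\lambda},\qquad v-4^d\le uf(x)\le v,\qquad\Big(\frac r{\ell(x)}\Big)^m=\frac{v}{c_0^mV_mq}.
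\end{equation}
Define
\[
F_N(u,x)=Q_N(z(x)),\qquad K_N(u,x)=N\int_{B(x,r)}f(y)Q_N'(z(y))\,dy .
\]
If $\rho$ is the distance from $x$ to its $k$th neighbour among $N$ observations, then $F_N(\cdot,x)$ is the distribution function of $NV_m\rho^m$. The term $K_N$ will describe the effect of a point at $x$ on the other points.

\begin{lemma}[Local estimates]\label{lem:local}
For $x\in\R^m$ and $0<u\le4^d/\eps$,
\begin{align}
|F_N(u,x)-Q(z(x))|&\le CN^{-1}\Theta(v),\label{eq:loc-a}\\
|F_N(u,x)-Q(uf(x))|+|K_N(u,x)-uf(x)Q'(uf(x))|&\le Cq^{-1/m}\Theta(v),\label{eq:loc-b}\\
|F_N(u,x)-\ind\{v>1\}|&\le C\Theta(v).\label{eq:loc-c}
\end{align}
Moreover, fix $c_1\in(0,1]$ and $c_2,a>0$. If $r\ge c_1\ell(x)$, then, with constants depending also on $c_1,c_2,a$,
\begin{equation}\label{eq:far}
\min_{y\in B(x,r)}z(y)\ge cq-C,\qquad uf(x)\ge cq-C,\qquad e^{-c_2q}\le Cq^{-a}\Theta(v).
\end{equation}
\end{lemma}

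\begin{proof}
We start with \eqref{eq:far}. By \eqref{eq:qv}, $cq\le v\le Cq^{1/\lambda}$, which gives the last two inequalities. For $y\in B(x,r)$, shrink $B(y,r)$ towards $x$ until its radius is $c_1\ell(x)$. The new ball lies in $B(y,r)\cap B(x,2\ell(x))$, where $f\ge\bar f(x)/2-\eps$. Hence $z(y)\ge cq-u\eps\ge cq-C$.

Suppose that $r\le\ell(x)$ and let $y\in B(x,r)$. By \eqref{eq:local}, both $z(y)$ and $uf(y)$ lie in $[v/2-C,2v]$, and both are within $Cv(v/q)^{1/m}$ of $uf(x)$. Also $K_N(u,x)$ is the average of $uf(y)Q_N'(z(y))$ over $B(x,r)$. Now \eqref{eq:loc-a} follows from \eqref{eq:QN}. By \eqref{eq:Q}, \eqref{eq:QN} and the mean value theorem, the left side of \eqref{eq:loc-b} is at most $C\{N^{-1}+(v/q)^{1/m}\}v^ke^{-cv}$. This proves \eqref{eq:loc-b}, because $N^{-1}\le Cq^{-1/m}$.

Suppose that $r>\ell(x)$. Then \eqref{eq:loc-a} follows from \eqref{eq:QN} and \eqref{eq:far}. Each of $1-F_N(u,x)$, $1-Q(uf(x))$ and $uf(x)Q'(uf(x))$ is at most $Ce^{-cq}$. To bound $K_N$, partition $B(x,r)$ into at most $C$ sets $D$ of diameter at most $r$. For $y\in D$ we have $z(y)\ge N\Prob\{X\in D\}$. Since $Q_N'(z)\le Ce^{-z/4}$,
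\[
K_N(u,x)\le Ce^{-cq}\sum_DN\Prob\{X\in D\}\,e^{-N\Prob\{X\in D\}/8}\le Ce^{-cq}.
\]
The last inequality in \eqref{eq:far} now gives \eqref{eq:loc-b}.

Finally, \eqref{eq:loc-c} follows from \eqref{eq:loc-b}, \eqref{eq:Q} and \eqref{eq:qv}.
\end{proof}

The lemma does not involve $n$. It therefore applies also with $2^jN$ in place of $N$, and with $k+1$ in place of $k$.

\begin{lemma}[Bias after Richardson extrapolation]\label{lem:bias}
For $0<u\le4^d/\eps$,
\[
\Big|\sum_{j=0}^{s-1}w_j\E F_{2^jN}(u,X)-\E Q(uf(X))\Big|\le C\,\E\big[(q^{-2s/m}+N^{-1})\Theta(v)\big].
\]
\end{lemma}

\begin{proof}
For $t\in\R$ let $a_t(x)=V_m^{-1}\int_{B(0,1)}f(x+ty)\,dy$, and let $r_j=2^{-j/m}r$. By \eqref{eq:loc-a}, we may replace $F_{2^jN}(u,x)$ by $Q(ua_{r_j}(x))$.

Take a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put $\chi(x)=\chi_0(r/\ell(x))$. This is a function of $\log\bar f$ with derivatives bounded uniformly in $r$, so $|D^\alpha(\chi f)|\le C\bar f\ell^{-|\alpha|}$ for $|\alpha|\le s$. Where $\chi(x)<1$, every $r_j$ is at least $c\ell(x)$. There \eqref{eq:far} shows that $Q(ua_{r_j}(x))$ and $Q(uf(x))$ are within $Cq^{-2s/m}\Theta(v)$ of $1$. Since $\sum_jw_j=1$, it remains to bound $\sum_jw_j\Phi(r_j)-\Phi(0)$, where
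\[
\Phi(t)=\int\chi(x)f(x)Q(ua_t(x))\,dx .
\]

In the definition of $a_t$ only, replace $f$ by its convolution $f_\delta$ with a smooth probability density supported in $B(0,\delta)$, where $\delta\le r$. Our bound will not depend on $\delta$, so we may let $\delta\to0$ at the end by dominated convergence. Now $\Phi$ is smooth and even. Taylor's formula and the choice of the weights give
\begin{equation}\label{eq:taylor}
\Big|\sum_jw_j\Phi(r_j)-\Phi(0)\Big|\le Cr^{2s}\sup_{|t|\le r}|\Phi^{(2s)}(t)| .
\end{equation}
By the chain rule, $\Phi^{(2s)}(t)$ is a fixed linear combination of the integrals
\[
\int\chi f\,Q^{(i)}(ua_t)\prod_{l=1}^i\big(u\,\partial_t^{j_l}a_t\big)\,dx,\qquad j_l\ge1,\quad j_1+\dots+j_i=2s,
\]
where $\partial_t^ja_t(x)=V_m^{-1}\int_{B(0,1)}(y\cdot\nabla)^jf_\delta(x+ty)\,dy$. At most one $j_l$ exceeds $s$. If one does, fix the variable $y$ in that factor and integrate by parts $j_l-s$ times in $x$, in the direction $y$. There are no boundary terms, because by \eqref{eq:Q} and $k>2s$ every product that occurs is bounded by a multiple of the integrable function $a_t$. The other factors then carry $s$ derivatives in total.

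Each resulting integrand is a product of a derivative of $\chi f$, a factor $Q^{(i')}(ua_t)$ with $1\le i'\le2s$, and $i'$ factors equal to $u$ times a derivative of $f_\delta$, averaged over $y$ with bounded weights. Every derivative of $\chi f$ or $f_\delta$ has order at most $s$, and these orders sum to $2s$. The integrand vanishes unless $r\le\ell(x)$, and in that case it involves only the values of $f$ on $B(x,2\ell(x))$. By \eqref{eq:local} and \eqref{eq:Q}, its absolute value is at most
\[
C\bar f\,\ell^{-2s}(ua_t)^{k-i'}v^{i'}e^{-cv}\le C\,a_t\,\ell^{-2s}v^ke^{-cv},
\]
where we used $k-i'\ge1$ and $ua_t\le2v$. By \eqref{eq:qv}, the right side of \eqref{eq:taylor} is therefore at most
\[
C\sup_{|t|\le r}\int_{\{r\le\ell\}}a_t\,q^{-2s/m}\Theta(v)\,dx .
\]
The function $a_t$ is the convolution of $f$ with a probability measure on $B(0,2r)$. If $r\le\ell(x)$, then $q$ and $v$ change by bounded factors on $B(x,2r)$. Fubini's theorem bounds the last integral by $C\E[q^{-2s/m}\Theta(v)]$.
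\end{proof}

\subsection{Linear expansion of the capped statistics}

For $M\ge1$, define
\begin{align*}
y(M)&=\E\phi\big(\min\{\Gamma_k/f(X),M\}\big)=\phi(M)-\int_0^M\phi'(u)\,\E Q(uf(X))\,du,\\
g_M(t)&=\phi(M)-\int_0^M\phi'(u)\{Q(ut)+utQ'(ut)\}\,du .
\end{align*}
Put $H(z)=1-Q(z)-zQ'(z)$, so that $|H(z)|\le Ce^{-z/2}$. By \eqref{eq:gamma}, $g_M(t)\to g(t)$ as $M\to\infty$. Hence
\begin{equation}\label{eq:gM}
g_M(t)=g(t)-\int_M^\infty\phi'(u)H(ut)\,du,\qquad t>0 .
\end{equation}

\begin{lemma}[Effect of the cap]\label{lem:cap}
For $M\ge1$,
\begin{equation}\label{eq:cap}
\bigg|y(M)-S_\kappa[f]+\sum_{j=1}^J\sum_\pm\frac{A_j\Gamma(k+\eta_j)}{2\Gamma(k\pm\kappa)(\eta_j\mp\kappa)}M^{-(\eta_j\mp\kappa)}\bigg|\le CM^{-(\zeta-\kappa)}.
\end{equation}
For $M\le M'\le\infty$, with $g_\infty=g$,
\begin{equation}\label{eq:gdiff}
\|(g_{M'}-g_M)(f(X))\|_2\le C\int_M^{M'}u^{\kappa-\eta/2-1}\,du .
\end{equation}
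\end{lemma}

\begin{proof}
By \eqref{eq:gamma}, $S_\kappa[f]-y(M)=\int_M^\infty\phi'(u)\,\E G(\Gamma_k/u)\,du$. Insert Assumption~\ref{ass:A2} and \eqref{eq:phi}, and use $\E\Gamma_k^a=\Gamma(k+a)/\Gamma(k)$ and $\zeta-\kappa\ge\eta-\bar\kappa$. This gives \eqref{eq:cap}. Next, $\E e^{-uf(X)}=\int_0^\infty e^{-t}G(t/u)\,dt\le Cu^{-\eta}$. So \eqref{eq:gdiff} follows from \eqref{eq:gM} and Minkowski's inequality.
\end{proof}

\begin{lemma}[Linear expansion]\label{lem:linear}
Let $1/\eps\le M\le4^d/\eps$ and $\mathcal E(t)=|\phi(1/(t+\eps))|+(t+\eps)^{-\kappa}$. Then
\begin{equation}\label{eq:envelope}
|g_M(t)|\le C\mathcal E(t)\quad(0<t\le L),\qquad\E\,\mathcal E(f(X))^2\le C\Lambda(2\kappa).
\end{equation}
Moreover $\|\sum_jw_jY_{2^jN}(M)-y(M)-Z_n(g_M)\|_2\le C\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=N^{-2s/m}\Lambda\Big(\kappa+\frac{2s\lambda}m\Big)+\frac1N+\frac{N^{-1/m}}{\sqrt n}\Lambda\Big(2\kappa+\frac{2\lambda}m\Big)^{1/2}+\frac{\sqrt{N\Lambda(2\kappa)}}n .
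\end{equation}
\end{lemma}

\begin{proof}
\emph{Envelope.} Put $\bar t=t+\eps$. Since $1/\bar t\le M$,
\begin{equation}\label{eq:centre}
\phi(1/\bar t)=\phi(M)-\int_0^M\phi'(u)\ind\{u\bar t>1\}\,du .
\end{equation}
For $u\le M$, \eqref{eq:Q} gives $|Q(ut)+utQ'(ut)-\ind\{u\bar t>1\}|\le C\Theta(u\bar t)$. Integrating as in \eqref{eq:intTheta} proves the first part of \eqref{eq:envelope}. By \eqref{eq:phi},
\[
\mathcal E(f(X))\le C+C\int_\eps^1t^{-\kappa-1}\ind\{f(X)\le t\}\,dt .
\]
The integral has second moment $2\int_\eps^1t^{-\kappa-1}\int_\eps^tu^{-\kappa-1}G(u)\,du\,dt\le C\Lambda(2\kappa)$. This proves the second part.

\emph{Mean.} We have $\E Y_N(M)=\phi(M)-\int_0^M\phi'(u)\E F_N(u,X)\,du$. Apply Lemma~\ref{lem:bias}, then \eqref{eq:intTheta} and \eqref{eq:negmom}, and note that $\Lambda(\kappa)\le C$. This bounds $|\sum_jw_j\E Y_{2^jN}(M)-y(M)|$ by $C$ times the first two terms of $\Delta$.

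It remains to bound $\|Y_N(M)-\E Y_N(M)-Z_n(g_M)\|_2$ by $C$ times the last two terms. The same argument then applies to each $2^jN$.

\emph{Variance of the kernel.} $Y_N(M)$ is a $U$-statistic with kernel $h=(N+1)^{-1}\sum_{i=1}^{N+1}\xi_i$. Here $\xi_i=\phi(\min\{U_i,M\})$, and $U_i$ is $NV_m$ times the $m$th power of the $k$th NN distance of $X_i$ among $X_1,\dots,X_{N+1}$. By \eqref{eq:centre},
\[
\xi_1=\phi(1/\bar f(X_1))-\int_0^M\phi'(u)\big(\ind\{U_1\le u\}-\ind\{u\bar f(X_1)>1\}\big)\,du .
\]
Minkowski's inequality, \eqref{eq:loc-c} and \eqref{eq:intTheta} give $\E[\xi_1^2\mid X_1]\le C\mathcal E(f(X_1))^2$. The same bound holds for $\xi_1'$, defined with the same $\phi$ and the $(k+1)$th NN distance.

Let $h_j$ be obtained from $h$ by deleting $X_j$ and recomputing the distances, with all normalizations unchanged. Then $(N+1)(h-h_j)=\xi_j+\sum_i(\xi_i-\xi_i')$, where the sum runs over those $i$ for which $X_j$ is among the $k$ nearest neighbours of $X_i$. Almost surely the number of such $i$ is at most a constant depending on $m$ and $k$ (Stone's lemma; see \citealp{bd2015}). Each $i$ occurs for $k$ values of $j$. Since $h_j$ does not depend on $X_j$, the Efron--Stein inequality \citep[Theorem~3.1]{blm2013} gives
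\[
\Var h\le\sum_j\E(h-h_j)^2\le CN^{-1}\E\big[\xi_1^2+(\xi_1')^2\big]\le CN^{-1}\Lambda(2\kappa).
\]

\emph{Projection.} In the orthogonal Hoeffding decomposition \citep[Chapters~11--12]{vdv1998}, $\Var h=\sum_{l\ge1}\binom{N+1}l\delta_l$ with $\delta_l\ge0$, and the component of order $l$ of $Y_N(M)$ has variance $\binom{N+1}l^2\binom nl^{-1}\delta_l$. The components with $l\ge2$ therefore have total variance at most $((N+1)/n)^2\Var h$. This accounts for the last term of $\Delta$.

The linear component is the centred sample mean of the function
\[
x\mapsto(N+1)\E[h\mid X_1=x]=\E[\xi_1\mid X_1=x]+N\E[\xi_2\mid X_1=x].
\]
Now
\[
\Prob\{U_2\le u\mid X_1=x,X_2=y\}=\Prob\{\Bin(N-1,z(y)/N)\ge k\}+\ind\{\|x-y\|\le r\}Q_N'(z(y)).
\]
The first term does not depend on $x$. So, up to an additive constant, the function above equals
\[
\phi(M)-\int_0^M\phi'(u)\{F_N(u,x)+K_N(u,x)\}\,du .
\]
By \eqref{eq:loc-b} and \eqref{eq:intTheta}, this differs from $g_M(f(x))$ by at most $Cq^{-1/m}\bar f(x)^{-\kappa}$. By \eqref{eq:negmom}, the centred sample mean of the difference has $L^2$ norm at most $C$ times the third term of $\Delta$.
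\end{proof}

\subsection{An extrapolation lemma}

By \eqref{eq:cap}, $y(M_i)-S_\kappa[f]$ is close to a sum of at most $d$ geometric sequences in $i$, with unknown ratios. The following deterministic lemma removes them.

\begin{lemma}[Extrapolation with unknown ratios]\label{lem:extra}
Suppose that $\hat y_i=a+\sum_{j=1}^{d'}c_j\theta_j^i+e_i$ for $0\le i\le2d$, where $d'\le d$ and the $\theta_j\in(0,\theta_*]$ are distinct. Then
\begin{equation}\label{eq:extra1}
|\St-a|\le C(\|e\|+\tau),
\end{equation}
where $C$ depends only on $d$ and $\theta_*$. Let $p_*$ be the polynomial of least norm with $\deg p_*\le d$, $p_*(1)=1$ and $p_*(\theta_j)=0$ for all $j$. If $d'\ge1$ and $\underline c=\min_j|c_j|>0$, then
\begin{equation}\label{eq:extra2}
\big|\St-a-p_*^2[e]\big|\le C'\Big(\frac{\|e\|^2}\tau+\frac{\tau(\|e\|+\tau)}{\underline c}\Big),
\end{equation}
where $C'$ depends also on the $\theta_j$.
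\end{lemma}

\begin{proof}
Comparison with $\prod_j(\theta-\theta_j)/(1-\theta_j)$ shows that $p_*\in\mathcal P$. For every $p$ of degree at most $2d$,
\begin{equation}\label{eq:filter}
p[\hat y]=ap(1)+\sum_jc_jp(\theta_j)+p[e].
\end{equation}
Hence $R_{\hat y}(p_*)=R_e(p_*)$. Writing $R=R_{\hat y}(\hat p)$, the minimality of $\hat p$ gives
\begin{equation}\label{eq:basic}
\|R\|^2+\tau^2\|\hat p\|^2\le C\|e\|^2+\tau^2\|p_*\|^2 .
\end{equation}
In particular $\|R\|\le C(\|e\|+\tau)$. Since $\hat p(1)=p_*(1)$, we can write $\hat p-p_*=(\theta-1)\tilde p$ with $\deg\tilde p<d$ and $\|\tilde p\|\le C\|\hat p-p_*\|$. Then $\hat p^{\,2}=\hat pp_*+(\theta-1)\tilde p\hat p$, and \eqref{eq:filter} gives $\St=a+(\hat pp_*)[e]+\sum_l\tilde p_lR_l$. Therefore
\begin{equation}\label{eq:extra3}
\big|\St-a-p_*^2[e]\big|\le C\|\hat p-p_*\|\,(\|e\|+\|R\|).
\end{equation}
As $\mathcal P$ is bounded, \eqref{eq:extra1} follows.

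By \eqref{eq:filter}, the $l$th coordinate of $R-R_e(\hat p)$ is $\sum_jc_j(\theta_j-1)\hat p(\theta_j)\theta_j^l$. Inverting this Vandermonde system gives $|\hat p(\theta_j)|\le C'(\|e\|+\tau)/\underline c$. Since $p_*$ has least norm, the functional $\langle p_*,\cdot\rangle$ on polynomials of degree at most $d$ is a linear combination of the evaluations at $1,\theta_1,\dots,\theta_{d'}$. Thus $|\langle p_*,\hat p-p_*\rangle|\le C'(\|e\|+\tau)/\underline c$. Expanding $\|\hat p\|^2$ around $p_*$ in \eqref{eq:basic}, we obtain
\[
\|R\|^2+\tau^2\|\hat p-p_*\|^2\le C\|e\|^2+C'\tau^2(\|e\|+\tau)/\underline c .
\]
The right side of \eqref{eq:extra3} is at most $C\tau^{-1}(\tau^2\|\hat p-p_*\|^2+\|R\|^2+\|e\|^2)$. This proves \eqref{eq:extra2}.
\end{proof}

\subsection{The minimax $L^2$ risk}

Put $b=2\zeta-\eta$ and $\varsigma=2s/m$. Assumption~\ref{ass:A3} can be written as
\begin{equation}\label{eq:A3}
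\varsigma>\tfrac12,\qquad\varsigma(b-\lambda)\ge\zeta-\eta .
\end{equation}
In particular $\lambda\le b$, so the tuning
\begin{equation}\label{eq:tuning}
\eps=N^{-1/b},\qquad\tau=\eps^{\zeta-\kappa}=N^{-1/2}\eps^{\eta/2-\kappa}
\end{equation}
satisfies $N\eps^\lambda\ge1$.

\begin{lemma}[Expansion of the estimator]\label{lem:expansion}
Under Assumptions~\ref{ass:A1}--\ref{ass:A3} and \eqref{eq:tuning},
\[
\big\|\St-S_\kappa[f]-Z_n(g_{1/\eps})\big\|_2\le C\bigg(\frac{\eps^{\eta/2-\kappa}+\eps^c}{\sqrt N}+\frac{\sqrt{N\Lambda(2\kappa)}}n\bigg).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:extra1} with $a=S_\kappa[f]+Z_n(g_{1/\eps})$ and with the geometric terms of \eqref{eq:cap}. Their ratios are $2^{-(\eta_j\mp\kappa)}\le\theta_*$, and we merge terms with equal ratios. The error $e_i$ is the sum of the remainder in Lemma~\ref{lem:linear}, the remainder in \eqref{eq:cap}, and $Z_n(g_{M_i}-g_{M_0})$. By \eqref{eq:gdiff}, the norm to be estimated is at most
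\[
C\big(\Delta+\eps^{\zeta-\kappa}+n^{-1/2}\eps^{\eta/2-\kappa}+\tau\big)\le C\big(\Delta+N^{-1/2}\eps^{\eta/2-\kappa}\big).
\]

We now bound the first three terms of $\Delta$. A power of $t$ is monotone, so for $a_1\in\R$ and $a_2>0$,
\begin{equation}\label{eq:power}
\int_\eps^1t^{a_1}(\eps/t)^{a_2}\frac{dt}t\le\frac2{a_2}\sup_{\eps\le t\le1}t^{a_1}(\eps/t)^{a_2/2}=\frac2{a_2}\max(\eps^{a_1},\eps^{a_2/2}).
\end{equation}
By \eqref{eq:A3}, $\eta-\kappa-\varsigma\lambda\ge\zeta-\kappa-\varsigma b$. With $a_2=b(\varsigma-1/2)>0$, this gives
\[
N^{-\varsigma}\Lambda(\kappa+\varsigma\lambda)\le N^{-1/2}\Big(\eps^{a_2}+\int_\eps^1t^{\eta/2-\kappa}(\eps/t)^{a_2}\frac{dt}t\Big).
\]
Next, $N^{-1}=N^{-1/2}\eps^{b/2}$. Finally, $N^{-1}\le\eps^\lambda$ gives
\[
N^{-2/m}\Lambda(2\kappa+2\lambda/m)\le\eps^{2\lambda/m}+\int_\eps^1t^{\eta-2\kappa}(\eps/t)^{2\lambda/m}\frac{dt}t .
\]
Applying \eqref{eq:power} to both integrals completes the proof.
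\end{proof}

\begin{theorem}[Minimax $L^2$ risk]\label{thm:minimax}
Let Assumption~\ref{ass:A3} hold, take $N=\lfloor2^{-s}n\rfloor$, and use \eqref{eq:tuning}. For all $n\ge2^s(2k+2)$ and all $\kappa\in(0,\bar\kappa]$,
\[
\sup_{f\in\mathcal F}\E\big(\St-S_\kappa[f]\big)^2\le C\,\mathcal R_n(\kappa),
\]
with $\mathcal R_n$ as in \eqref{eq:rate}. If $L\ge L_0(m,s,\eta,\zeta,\lambda)$, then also
\[
\inf_T\sup_{f\in\mathcal F}\E\big(T-S_\kappa[f]\big)^2\ge c\,\mathcal R_n(\kappa),
\]
where $T$ ranges over all estimators. The constants do not depend on $n$ or $\kappa$. For fixed $\kappa$,
\[
\mathcal R_n(\kappa)\asymp
\begin{cases}
n^{-1},&\kappa<\eta/2,\\
n^{-1}\log n,&\kappa=\eta/2,\\
n^{-2(\zeta-\kappa)/(2\zeta-\eta)},&\kappa>\eta/2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:envelope}, $\E Z_n(g_{1/\eps})^2\le C\Lambda(2\kappa)/n$. Also
\[
\eps^{\eta-2\kappa}=1+(2\kappa-\eta)\int_\eps^1t^{\eta-2\kappa-1}\,dt\le\Lambda(2\kappa).
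\]
Lemma~\ref{lem:expansion} therefore bounds the risk by $C\Lambda(2\kappa)/n$. This is at most $C\mathcal R_n(\kappa)$, because $\eps\ge n^{-1/b}$.

\emph{Lower bound: two densities.} Let $\omega=m/(1-\eta)$. Let $f_0$ be a smooth positive density equal to $c_*\|x\|^{-\omega}$ for $\|x\|\ge1$. Take a smooth $\psi\not\equiv0$ supported in $(1,2)$, with $|\psi|\le1$, such that
\[
\psi\le0\text{ on }(1,\tfrac32),\qquad\psi\ge0\text{ on }(\tfrac32,2),\qquad\int\psi(r)r^{m-1-\omega}\,dr=0 .
\]
Put $t_j=2^{-j\omega}$, $\psi_j(x)=\psi(2^{-j}\|x\|)$ and $D_j=\{2^j\le\|x\|<2^{j+1}\}$. On $D_j$ we have $f_0\asymp t_j$, and $\int_{D_j}f_0\asymp t_j^\eta$. Let $j$ range over the integers $j\ge0$ with $t_j\ge n^{-1/b}$. For a small constant $\delta\le1/2$, define
\[
V=\sum_jt_j^{\eta-2\kappa},\qquad\delta_j=\frac{\delta\,t_j^{-\kappa}}{\sqrt{nV}},\qquad f_1=f_0\Big(1+\sum_j\delta_j\psi_j\Big).
\]
Then $V\asymp n\mathcal R_n(\kappa)$, uniformly in $\kappa$. From $V\ge t_j^{\eta-2\kappa}$ and $n\ge t_j^{-b}$ we get $\delta_j\le\delta t_j^{\zeta-\eta}\le\delta$. So $f_1$ is a density, and it gives each $D_j$ the same mass as $f_0$.

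\emph{Both densities lie in $\mathcal F$.} For $i=0,1$ and $|\alpha|\le s$,
\[
|D^\alpha f_i(x)|\le C(1+\|x\|)^{-\omega-|\alpha|}\le Cf_i(x)^{1+|\alpha|(1-\eta)/m}.
\]
This gives Assumption~\ref{ass:A1}, since $f_i$ is bounded and $\lambda\ge\eta$. Let $G_i$ be the function $G$ of $f_i$. For small $t$, $G_0(t)$ is a constant multiple of $t^\eta$, so $f_0$ satisfies Assumption~\ref{ass:A2}. The contribution of $D_j$ to $G_1(t)-G_0(t)$ is
\[
\int_{D_j}\big(f_1\ind\{f_1\le t\}-f_0\ind\{f_0\le t\}\big).
\]
It vanishes unless $t\asymp t_j$, which happens for a bounded number of $j$. The indicators differ only where $|f_0/t-1|\le2\delta_j$, and this part of $D_j$ has $f_0$-mass at most $C\delta_jt_j^\eta$. Since also $|f_1-f_0|\le\delta_jf_0$ on $D_j$, the contribution is at most $C\delta_jt_j^\eta\le Ct^\zeta$ in absolute value. These constants do not depend on $L$, $n$ or $\kappa$. Hence $f_0,f_1\in\mathcal F$ for $L\ge L_0$.

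\emph{Separation.} By \eqref{eq:g}, $-g'(t)=\{(1-\kappa)t^{-\kappa-1}+(1+\kappa)t^{\kappa-1}\}/2$. This is comparable to $t^{-\kappa-1}$ for $0<t\le2\sup f_0$, uniformly in $\kappa$. Let $t_j'$ be the value of $f_0$ at radius $\frac32\cdot2^j$. Since $\int f_0\psi_j=0$,
\[
\int f_0\psi_j\,g(f_0)=\int f_0\psi_j\{g(f_0)-g(t_j')\}\ge c\,t_j^{\eta-\kappa},
\]
because the last integrand is at least $cf_0|\psi_j|\,t_j^{-\kappa-1}|f_0-t_j'|$. Taylor's formula for $-t\lnk t$ now gives, for small $\delta$,
\[
S_\kappa[f_1]-S_\kappa[f_0]\ge\sum_j(c\delta_j-C\delta_j^2)t_j^{\eta-\kappa}\ge c\,\delta\sqrt{V/n}.
\]
On the other hand, $\int(f_1-f_0)^2/f_0\le C\sum_j\delta_j^2t_j^\eta=C\delta^2/n$. The $\chi^2$ divergence between the two laws of the sample is thus at most $e^{C\delta^2}-1$. For small $\delta$ their total variation distance is at most $1/2$. Every $T$ then errs by at least $(S_\kappa[f_1]-S_\kappa[f_0])/2$ with probability at least $1/4$ under one of the two densities. Its risk there is at least $cV/n$.
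\end{proof}

\begin{corollary}[The $\kappa$-Gaussian]\label{cor:kg}
Let $m\ge1$ and $0<\kappa<2/(m+2)$. Take $s>m/4$, any $J\ge1$, $\bar\kappa=\kappa$, and the parameters in Remark~\ref{rem:examples}(1). At $f=f_\kappa$, the mean squared error of the estimator in Theorem~\ref{thm:minimax} is $O(n^{-1})$ if $\kappa<2/(m+4)$ and $O(n^{-1}\log n)$ if $\kappa=2/(m+4)$. In all cases it is $O(n^{-1+1/(4J+1)})$.
\end{corollary}

\begin{proof}
Use Remark~\ref{rem:thresholds}. Since $\kappa<\eta$, the exponent in the third regime is
\[
1-\frac{2\kappa-\eta}{\eta+4\kappa J}>1-\frac1{4J+1}.\qedhere
\]
\end{proof}

\begin{remark}
Take $m=2$ and $\kappa=0.46$, where \citet{cz2026} report their largest bias. By Proposition~\ref{prop:failure}, the mean squared error of $\Sh$ is at least $cn^{-0.30}$. That of $\St$ is $O(n^{-0.84})$ for $J=1$ and $O(n^{-0.93})$ for $J=3$. The gain requires the tail expansion: with $\zeta=\lambda=\eta$, Theorem~\ref{thm:minimax} shows that the minimax risk for $\kappa>\eta/2$ has order $n^{-2(1-\kappa/\eta)}$.
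\end{remark}

\section{Asymptotic Normality}
\label{sec:clt}

In this section $N$ is any sequence with $N/n\to0$ and $n/N=o(\log n)$.

\begin{theorem}[Central limit theorem at the true entropy]\label{thm:clt}
Let Assumptions~\ref{ass:A1}--\ref{ass:A3} hold.
\begin{enumerate}
\item[(i)] Let $\bar\kappa<\eta/2$ and use \eqref{eq:tuning}. Then
\[
\sup_{0<\kappa\le\bar\kappa}\ \sup_{f\in\mathcal F}\ n\,\E\big(\St-S_\kappa[f]-Z_n(g)\big)^2\to0 .
\]
Hence $\sqrt n(\St-S_\kappa[f])\xrightarrow{d}\mathcal N(0,\sigma_\kappa^2)$ and $n\E(\St-S_\kappa[f])^2\to\sigma_\kappa^2$, where $\sigma_\kappa^2=\Var g(f(X))$.
\item[(ii)] Let $\kappa=\eta/2$ and $G(t)\sim A_*t^\eta$ as $t\to0$, with $A_*>0$. Use \eqref{eq:tuning}. Then
\[
\sqrt{\frac n{\log n}}\big(\St-S_\kappa[f]\big)\xrightarrow{d}\mathcal N\Big(0,\frac{(1-\kappa)^2A_*}{2\kappa(2\zeta-\eta)}\Big).
\]
\item[(iii)] Let $\kappa>\eta/2$ and $G(t)\sim A_*t^\eta$ with $A_*>0$, and let the second inequality of Assumption~\ref{ass:A3} be strict. Take $\eps=n^{-1/b}/\log n$, $\varrho_n=n^{-1/2}\eps^{\eta/2-\kappa}$ and $\tau=\varrho_n\log n$. Then
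\[
\varrho_n^{-1}\big(\St-S_\kappa[f]\big)\xrightarrow{d}\mathcal N\Big(0,\ A_*\eta\int_0^\infty\gamma_*(t)^2t^{\eta-1}\,dt\Big),
\]
with $\gamma_*$ given by \eqref{eq:gammastar} below. The variance is positive and finite.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\Lambda(2\kappa)\le C$ and $\eps=n^{-1/b+o(1)}$. The bound of Lemma~\ref{lem:expansion} is therefore $o(n^{-1/2})$, uniformly in $\kappa$ and $f$. By \eqref{eq:gdiff}, $\|Z_n(g-g_{1/\eps})\|_2\le Cn^{-1/2}\eps^{\eta/2-\bar\kappa}$. This proves the first claim. The others follow because $Z_n(g)$ is a centred sample mean with finite variance.

In (ii) and (iii), constants may depend on $\kappa$ and $f$. By \eqref{eq:envelope} and \eqref{eq:negmom},
\begin{equation}\label{eq:gbound}
|g_{M_i}(t)|\le C(t+\eps)^{-\kappa}\quad(0<t\le L),\qquad\E|g_{M_i}(f(X))|\le C .
\end{equation}

(ii) Now $\Lambda(2\kappa)=1+\log(1/\eps)\sim b^{-1}\log n$. Lemma~\ref{lem:expansion} gives
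\[
\St-S_\kappa[f]=Z_n(g_{1/\eps})+o_P\big(\sqrt{n^{-1}\log n}\big).
\]
Using \eqref{eq:gbound} for $t\le\eps$ and \eqref{eq:gM} for $t>\eps$, we find
\[
|g_{1/\eps}(t)-g(t)\ind\{t>\eps\}|\le C\eps^{-\kappa}e^{-t/(2\eps)} .
\]
At $t=f(X)$, the right side has second moment at most $C\eps^{\eta-2\kappa}=C$. Integration by parts gives $\int_{(\eps,1]}t^{-\eta}\,dG(t)\sim A_*\eta\log(1/\eps)$. Hence
\[
\Var g_{1/\eps}(f(X))\sim\Big(\frac{1-\kappa}{2\kappa}\Big)^2A_*\eta\log\frac1\eps\sim\frac{(1-\kappa)^2A_*}{2\kappa b}\log n .
\]
The summands are bounded by $C\eps^{-\eta/2}\le C\sqrt N=o(\sqrt{n\log n})$, so Lindeberg's theorem applies.

(iii) Strictness in Assumption~\ref{ass:A3} implies $\zeta>\eta$ and $\lambda<b$. Thus $N\eps^\lambda\to\infty$ and $n\eps^\eta\to\infty$, and \eqref{eq:admissible} holds for large $n$. Note that
\begin{equation}\label{eq:rho}
\varrho_n=\eps^{\zeta-\kappa}(\log n)^{b/2}.
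\end{equation}
Each argument $a$ of $\Lambda$ in \eqref{eq:Delta} exceeds $\eta$, so $\Lambda(a)\le C\eps^{\eta-a}$. Therefore
\[
\Delta\le\eps^{\eta-\kappa+\varsigma(b-\lambda)+o(1)}+N^{-1}+C\varrho_n\big\{(N\eps^\lambda)^{-1/m}+(N/n)^{1/2}\big\}=o(\varrho_n),
\]
because $\varsigma(b-\lambda)>\zeta-\eta$.

In \eqref{eq:cap}, collect equal powers of $M$. Let $\alpha_1,\dots,\alpha_{d'}$ be those exponents $\eta_j\mp\kappa$ that are smaller than $\zeta-\kappa$ and have a nonzero total coefficient. One of them is $\eta-\kappa$, since $A_*>0$. At $M=M_i$ the other terms are $O(\eps^{\zeta-\kappa})=o(\varrho_n)$. By Lemma~\ref{lem:linear}, Lemma~\ref{lem:extra} applies with
\[
a=S_\kappa[f],\qquad\theta_j=2^{-\alpha_j},\qquad|c_j|\asymp\eps^{\alpha_j},\qquad e_i=Z_n(g_{M_i})+o_P(\varrho_n).
\]
The polynomial $p_*$ does not depend on $n$. By \eqref{eq:envelope}, $\|e\|=O_P(\varrho_n)$, and by \eqref{eq:rho}, $\underline c/\varrho_n\ge n^c$ for large $n$. The right side of \eqref{eq:extra2} is therefore $o_P(\varrho_n)$. Hence
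\[
\St-S_\kappa[f]=Z_n(\gamma_n)+o_P(\varrho_n),\qquad\gamma_n=\sum_{i=0}^{2d}(p_*^2)_i\,g_{M_i}.
\]

By \eqref{eq:gM} and $p_*(1)=1$, the function $\eps^\kappa\gamma_n(\eps t)$ converges locally uniformly on $(0,\infty)$ to
\begin{equation}\label{eq:gammastar}
\gamma_*(t)=\frac{1-\kappa}{2\kappa}t^{-\kappa}-\frac{\Gamma(k)}{2\Gamma(k+\kappa)}\sum_{i=0}^{2d}(p_*^2)_i\int_{2^i}^\infty u^{\kappa-1}H(ut)\,du .
\end{equation}
By \eqref{eq:gbound}, it is bounded by $C(1+t)^{-\kappa}$ for $\eps t\le L$. The increasing functions $\eps^{-\eta}G(\eps t)$ converge to $A_*t^\eta$ and are bounded by $Ct^\eta$. Since $2\kappa>\eta>0$, neighbourhoods of $0$ and $\infty$ contribute uniformly little to the second moment. The mean of $\gamma_n(f(X))$ is bounded, so
\[
\eps^{2\kappa-\eta}\Var\gamma_n(f(X))\to A_*\eta\int_0^\infty\gamma_*(t)^2t^{\eta-1}\,dt<\infty .
\]
The limit is positive, because the integrals in \eqref{eq:gammastar} decay exponentially as $t\to\infty$ and the first term does not. Finally, the summands are bounded by $C\eps^{-\kappa}$, which is $o((n\eps^{\eta-2\kappa})^{1/2})$ since $n\eps^\eta\to\infty$. Lindeberg's theorem completes the proof.
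\end{proof}

\begin{remark}[Efficiency]
In case (i), the variance has the closed form
\begin{align*}
4\kappa^2\sigma_\kappa^2={}&(1-\kappa)^2I^{(1-2\kappa)}-2(1-\kappa^2)+(1+\kappa)^2I^{(1+2\kappa)}\\
&-\big\{(1-\kappa)I^{(1-\kappa)}-(1+\kappa)I^{(1+\kappa)}\big\}^2 .
\end{align*}
Let $h$ be smooth, compactly supported in $\{f>0\}$, and such that $\int hf=0$. For small $t$, the density $f(1+th)$ belongs to $\mathcal F$ with a larger $L$, and its entropy has derivative $\E[g(f(X))h(X)]$ at $t=0$. Such $h$ are dense among the centred functions in $L^2(f)$. Thus $g(f)-\E g(f(X))$ is the efficient influence function, and $\St$ is efficient in the sense of \citet[Section~25.3]{vdv1998}. When $G(t)\asymp t^\eta$ near zero, the range $\kappa<\eta/2$ is exactly the range where $\sigma_\kappa^2<\infty$. The condition $\int f^{1/2-\kappa}<\infty$ needed by \citet{bs2023} is then $\kappa<\eta-1/2$.
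\end{remark}

\section{Goodness-of-Fit Test}
\label{sec:test}

Fix $m\ge1$ and $0<\kappa<2/(m+2)$. Take the parameters of Corollary~\ref{cor:kg} and the tuning of Theorem~\ref{thm:clt}. By Proposition~\ref{prop:tail}, case (i), (ii) or (iii) applies to $f_\kappa$ according as $\kappa$ is below, equal to or above $2/(m+4)$.

\paragraph{Simple null.} Under $H_0:f=f_\kappa$, the statistic $T_n=\St-S_\kappa[f_\kappa]$ has a nondegenerate centred normal limit, with rate and variance determined by $f_\kappa$. Normal quantiles therefore give a test of the correct asymptotic level.

\paragraph{Composite null.} The entropy of $f_\kappa$ depends on $(\mu,\Sigma)$ only through $\det\Sigma$. Denote it by $S(\Sigma)$, and let $T_n^*=\St-S(\hat\Sigma)$ for a positive definite estimator $\hat\Sigma$. The next corollary gives, for our statistic, the plug-in correction that \citet{cz2026} leave open for theirs.

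\begin{corollary}[Estimated scale]
Let $f=f_\kappa$. If $\kappa<2/(m+4)$ and $\hat\Sigma$ is the sample covariance matrix, then $\sqrt n\,T_n^*$ is asymptotically centred normal with variance
\[
\Var\Big\{g(f(X))-\tfrac14\big(I^{(1-\kappa)}+I^{(1+\kappa)}\big)(X-\mu)^T\Sigma^{-1}(X-\mu)\Big\}.
\]
If $\kappa\ge2/(m+4)$ and $\hat\Sigma$ is any estimator with $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, then $T_n^*$ has the same rate and limit as $T_n$.
\end{corollary}

\begin{proof}
By a change of variables, $I^{(1\mp\kappa)}$ is proportional to $(\det\Sigma)^{\pm\kappa/2}$. So the derivative of $S$ with respect to $\log\det\Sigma$ is $(I^{(1-\kappa)}+I^{(1+\kappa)})/4$. If $\kappa<2/(m+4)$, then $2/\kappa-m>4$ and $\E\|X\|^4<\infty$. The sample covariance then satisfies
\[
\log\det\hat\Sigma-\log\det\Sigma=\frac1n\sum_{i=1}^n\big\{(X_i-\mu)^T\Sigma^{-1}(X_i-\mu)-m\big\}+o_P(n^{-1/2}).
\]
Combining this with the linear expansion in Theorem~\ref{thm:clt}(i) proves the first claim. In the other cases $S(\hat\Sigma)-S(\Sigma)=O_P(n^{-1/2})$, which is negligible at the rates in (ii) and (iii).
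\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{ass:A3}, the minimax risk for $\kappa$-entropy over $\mathcal F$ has the order \eqref{eq:rate}, uniformly for $0<\kappa\le\bar\kappa$. A capped and extrapolated NN estimator attains it. For the $\kappa$-Gaussian, efficient root-$n$ estimation extends to all $\kappa<2/(m+4)$. Rates arbitrarily close to root-$n$, with normal limits, extend to all $\kappa<2/(m+2)$.

Some questions remain. The tuning depends on the class parameters $\eta$ and $\zeta$, and we have not given a data-driven choice. The normal limit for $\kappa>\eta/2$ uses undersmoothing, which costs a power of $\log n$ relative to the minimax rate. We have not determined the minimax rate when Assumption~\ref{ass:A3} fails, and our classes exclude the discontinuous densities allowed by \citet{bs2023}. Finally, the constants grow with $s$ and $J$, and we have not studied finite-sample performance.

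\end{document}
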